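\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\epsilon}{\varepsilon}

\title{Robust Indeterminacy of Sequential Cursed Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sequential equilibrium has finitely many outcomes for generic payoffs. We show that sequential cursed equilibrium need not. Over finite extensive forms with $z$ terminal histories and any number of players, the largest dimension that its outcome set can have on an open set of payoffs is exactly $\lfloor (z-1-\sqrt{2z-3})/2\rfloor$. With two players and perfect information, the outcome set can contain any given compact set of distributions, and stay arbitrarily close to it, throughout an open set of payoffs. Both results hold for every positive degree of cursedness.
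\end{abstract}

\section{Introduction}\label{sec:intro}

Sequential equilibrium lets the modeler choose the relative likelihood of mistakes that never happen. This freedom has limited consequences. Fix a finite game tree, and call a distribution over its terminal histories an outcome. \citet[Theorem 2]{KW} prove that, outside a closed null set of payoffs, there are only finitely many equilibrium outcomes. A continuum of beliefs may support each outcome, but the outcome itself is locally unique.

\citet{CL} use the same trembles to define \textbf{sequential cursed equilibrium (SCE)}, which extends the cursed equilibrium of \citet{ER} to dynamic games. An SCE player knows how often each opponent takes each action, conditional on what she has seen so far. She overlooks how those actions vary with what the opponent has seen. Cohen and Li show that SCE shares two basic properties of sequential equilibrium: it exists in finite games, and it is upper hemicontinuous in payoffs. They do not address generic finiteness. We show that it fails, and we find exactly how badly it can fail.

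An example with six terminal histories shows what goes wrong. Player $1$, a trader, drives to one of two border towns, $L$ or $R$. Once there, she can sell her goods or try to smuggle them. Selling pays $1$ in town $L$ and $0$ in town $R$. If she smuggles, then player $2$, a guard who has seen where she went, patrols road $l$ or road $r$. If he picks the road from her town, she gets $-1$ and he gets $1$. Otherwise she gets $5$ and he gets $0$. The game is in Figure \ref{fig:smuggle}. By backward induction, the trader drives to $L$ and sells.

\begin{figure}[h]
\centering
\begin{tikzpicture}[font=\footnotesize,
  dot/.style={circle,draw,fill=black,inner sep=1.2pt},
  level 1/.style={level distance=9mm,sibling distance=60mm},
  level 2/.style={level distance=12mm,sibling distance=24mm},
  level 3/.style={level distance=12mm,sibling distance=16mm},
  edge from parent/.style={draw,thick}]
\node[dot,label=above:{$1$}]{}
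 child{node[dot,label=above:{$1$}]{}
   child{node{$1,0$} edge from parent node[left]{sell}}
   child{node[dot,label=right:{$2$}]{}
     child{node{$-1,1$} edge from parent node[left]{$l$}}
     child{node{$5,0$} edge from parent node[right]{$r$}}
     edge from parent node[right]{smuggle}}
   edge from parent node[above]{$L$}}
 child{node[dot,label=above:{$1$}]{}
   child{node{$0,0$} edge from parent node[left]{sell}}
   child{node[dot,label=right:{$2$}]{}
     child{node{$5,0$} edge from parent node[left]{$l$}}
     child{node{$-1,1$} edge from parent node[right]{$r$}}
     edge from parent node[right]{smuggle}}
   edge from parent node[above]{$R$}};
\end{tikzpicture}
\caption{The smuggling game. The trader's payoff is listed first.}\label{fig:smuggle}
\end{figure}

In every SCE the guard picks the correct road. The trader realizes this when she arrives in a town, so she sells. But before she sets out, she expects the guard to play $l$ with some probability $q$ wherever she goes. She values town $L$ at $\max\{1,5-6q\}$ and town $R$ at $\max\{0,6q-1\}$. At $q=\frac12$ she plans to smuggle, and is indifferent between the towns.

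What determines $q$? It is the frequency of $l$ among the plays in which the guard moves, and he moves only after a tremble. Suppose that the trader goes to $L$ with probability $p$, and smuggles by mistake with probability $\epsilon w_L$ in one town and $\epsilon w_R$ in the other. As $\epsilon$ vanishes,
\begin{equation}\label{eq:q}
q=\frac{p\,w_L}{p\,w_L+(1-p)\,w_R}.
\end{equation}
For any $p\in(0,1)$, some ratio $w_L/w_R$ yields $q=\frac12$. So every such $p$ occurs in an SCE. This remains true if we change each payoff by less than $\frac12$. Moreover, each of these equilibria is the \textit{only} one that survives for some choice of trembles.

The reason is that a cursed player can value an action she takes by thinking about histories that never occur. For a Bayesian, the value of an action on the path of play depends only on the outcome, so each indifference condition restricts the outcome. For a cursed player, the trembles can take care of the indifference condition, leaving her mixing probability free.

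Our main result measures how much freedom this creates (Theorem \ref{thm:dimension}). Consider all finite extensive forms with perfect recall, with at least two actions at each decision and with $z$ terminal histories. The largest dimension that the set of SCE outcomes can have, throughout an open set of payoffs, is
\[
\left\lfloor \frac{z-1-\sqrt{2z-3}}{2}\right\rfloor .
\]
Thus the smuggling game is a smallest counterexample to generic finiteness. In large trees, SCE can leave undetermined almost half of the $z-1$ degrees of freedom in an outcome, and generically it never leaves more. The extremal games have perfect information and many players, none of whom moves twice on any play. So the trader's change of plan is not essential.

Next we ask which shapes the outcome set can take. Given any nonempty compact set $K$ in a simplex, we construct a two-player game of perfect information whose outcome set contains $K$ and lies within $\epsilon$ of $K$, throughout an open set of payoffs (Theorem \ref{thm:shape}).

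Cohen and Li also define $\chi$-SCE, which runs from sequential equilibrium at $\chi=0$ to SCE at $\chi=1$. Both results hold for every $\chi\in(0,1]$, with payoffs that depend on $\chi$.

Finally, we study two restrictions. One is a \textbf{fixed protocol}: nature moves only at the start, and each player faces the same sequence of menus on every play. This guarantees generic finiteness at $\chi=0$ and at $\chi=1$, but at no value in between (Theorem \ref{thm:protocol}). The other is to fix the ratios between trembles in advance. This guarantees generic finiteness for every $\chi$, at the cost of making the prediction depend on those ratios (Theorem \ref{thm:trembles}). Table \ref{tab:summary} collects these findings.

\begin{table}[h]
\caption{A $\checkmark$ means that, for every extensive form covered by the column, generic payoffs yield finitely many outcomes.}\label{tab:summary}
\begin{center}
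\begin{tabular}{l|ccc}
 & Two players, & Fixed & Any form, \\
 & perfect information & protocol & fixed trembles\\
\hline
Sequential equilibrium & $\checkmark$ & $\checkmark$ & $\checkmark$\\
$\chi$-SCE with $0<\chi<1$ & & & $\checkmark$\\
SCE & & $\checkmark$ & $\checkmark$
\end{tabular}
\end{center}
\end{table}

It was already known that SCE can depart from backward induction. \citet{CL} give an example, and \citet{FLP} discuss its effects under complete information and its violations of subgame perfection. The trader's change of plan is borrowed from Cohen and Li's example of Groucho, who joins a club and then resigns. It is also familiar that beliefs which the data leave open can support additional equilibria, as in self-confirming equilibrium \citep{FL} and Berk--Nash equilibrium \citep{EP}. In SCE, however, all conjectures must come from one sequence of trembles. Our upper bound measures the force of that requirement.

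The closest counterexamples to generic finiteness are due to \citet{GM} and \citet{KLM}. They find a continuum of Nash outcomes on an open set of utilities, in game forms where several strategy profiles are constrained to have the same payoffs. Here every terminal payoff varies separately, so Nash outcomes are generically finite. Similarly, Nash equilibrium sets can have very general shapes \citep{Datta,Levy,VV}, but an infinite set of Nash outcomes requires non-generic payoffs, whereas Theorem \ref{thm:shape} holds on an open set. Our upper bounds use the semi-algebraic method of \citet{BZ} and \citet{GW}, together with the description of limits of trembles by relative probabilities \citep{McL,KR}.

Section \ref{sec:main} gives the definitions and the two main results. Section \ref{sec:restrictions} treats fixed protocols and fixed trembles. Section \ref{sec:discussion} considers variants of SCE and the scope of the results. All four theorems are proved in Appendix \ref{app:proofs}.

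\section{Definitions and main results}\label{sec:main}

\subsection{Sequential cursed equilibrium and its outcomes}

An \textbf{extensive form} $\Gamma$ is a finite game tree with perfect recall, with labeled actions but without payoffs. It has players $N$ and terminal histories $Z$, which we also call plays. Nature has singleton information sets and a fixed fully mixed strategy. We assume throughout that every non-terminal history has at least two actions. A payoff vector is a point $u$ of $U\equiv\mathbb{R}^{N\times Z}$. A profile $\sigma$ of behavior strategies induces the \textbf{outcome} $\mu[\sigma]\in\Delta(Z)$. Inside a probability, a set of histories stands for the event that play passes through it.

We recall the definitions of \citet{CL}, in a form suited to counting dimensions. Two histories of a player belong to the same \textbf{coarse set} if they offer the same menu of actions, and the player has faced the same sequence of menus and made the same choices on the way to each. Nature's coarse sets are singletons. No play meets a coarse set twice. In Figure \ref{fig:smuggle}, the guard's two histories form one coarse set.

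Let $\sigma$ be fully mixed and let $I$ be an information set of player $n$. Let $F$ be a coarse set of another player or of nature, such that some play meets both $I$ and $F$. The \textbf{conjecture} and the \textbf{Bayesian belief} at $I$ are given by
\begin{equation}\label{eq:conj}
\overline\sigma^I(a,F)\equiv\mu[\sigma](a\text{ is played at }F\mid I\cap F),
\qquad
\beta^I(h)\equiv\mu[\sigma](h\mid I)\quad\text{for }h\in I.
\end{equation}
Let $v(\sigma)$ be the vector of all these numbers, over all information sets of all players. A pair $(\sigma,v)$ is \textbf{consistent} if it is the limit of pairs $(\sigma^k,v(\sigma^k))$ with each $\sigma^k$ fully mixed.

Given a consistent pair, the \textbf{cursed belief} $\rho^I(h)$ is proportional to the product of the conjectured probabilities of the actions that nature and the other players took on the way to $h\in I$. Each factor is at least $\beta^I(h)$, so these products are not all zero. A \textbf{plan} at $I$ specifies player $n$'s behavior at $I$ and at her later information sets. For $\chi\in[0,1]$, the \textbf{perceived payoff} of a plan is her expected payoff in the following lottery:
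\begin{enumerate}
\item With probability $\chi$, a history is drawn from $\rho^I$, and everyone else follows $\overline\sigma^I$.
\item With probability $1-\chi$, a history is drawn from $\beta^I$, and everyone else follows $\sigma$.
\end{enumerate}
The \textbf{value} $V(I,a)$ is the highest perceived payoff of a pure plan that plays $a$ at $I$.

\begin{definition}\label{def:SCE}
A profile $\sigma$ is a \textbf{$\chi$-SCE} if there is a consistent pair $(\sigma,v)$ such that, at every information set $I$ of every player, $\sigma$ uses only actions that maximize $V(I,\cdot)$. An \textbf{SCE} is a $1$-SCE.\footnote{Cohen and Li include the conjectures or the trembles in the equilibrium object, and ask that behavior at $I$ be the first step of an optimal plan. By perfect recall, the continuations after different actions at $I$ can be optimized separately. Hence their definitions yield the same strategy profiles as Definition \ref{def:SCE}.}
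\end{definition}

Let $O_\chi(u)\subseteq\Delta(Z)$ be the set of $\chi$-SCE outcomes at payoffs $u$. By the Tarski--Seidenberg theorem, the graph of $O_\chi$ is semi-algebraic. In particular, $O_\chi(u)$ has a well-defined dimension, which is zero exactly when it is finite. A statement holds for \textbf{generic} $u$ if it holds outside a semi-algebraic set of dimension less than $\dim U$.

\begin{definition}
The \textbf{indeterminacy} $D_\chi(\Gamma)$ is the largest $d$ such that $\dim O_\chi(u)\geq d$ for all $u$ in some nonempty open subset of $U$.
\end{definition}

The sets $\{u:\dim O_\chi(u)=d\}$ are semi-algebraic. Thus $D_\chi(\Gamma)$ is also the smallest $d$ such that $\dim O_\chi(u)\le d$ for generic $u$. By the theorem of \citet{KW}, we have $D_0(\Gamma)=0$ for every $\Gamma$.

\subsection{The dimension of the outcome set}

\begin{theorem}\label{thm:dimension}
For any $\chi\in(0,1]$ and any integer $z\geq2$, the maximum of $D_\chi(\Gamma)$ over extensive forms with $z$ terminal histories is
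\[
\left\lfloor \frac{z-1-\sqrt{2z-3}}{2}\right\rfloor .
\]
It is attained by a form with perfect information, no nature moves, and two actions at each non-terminal history, in which no player moves twice on any play.
\end{theorem}

Equivalently, a robust $d$-dimensional set of outcomes needs exactly $2d+2+\lceil2\sqrt d\,\rceil$ terminal histories. For $d=1,2,3,4$, these numbers are $6,9,12,14$.

Here is the idea of the upper bound. A $d$-dimensional set of outcomes needs $d+1$ terminal histories on the path of play. For generic payoffs, it also needs $d$ free parameters in the conjectures and beliefs. These parameters are relative probabilities of off-path parts of the tree, and each such part uses up a terminal history. This explains the factor of one half.

The square root comes from a tradeoff. If one off-path part follows another, then it is infinitely less likely, and each new order of magnitude loses one parameter to normalization. If instead the parts lie side by side, then the tree has many off-path branches, and each branch ends with a terminal history that supplies no parameter. The total loss is the depth plus the width, while the number of parts is at most their product.

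The construction fills out a nearly square array. Each off-path branch is a ladder of judges, in which each judge is called only if the previous one errs. The same judges sit on every ladder, and they rule one way on one ladder and the opposite way on all the others. A player on the path of play pools the ladders that still lie ahead of her. Players at different points pool different ladders, so we can adjust their conjectures separately.

\subsection{Two-player games}

The extremal forms in Theorem \ref{thm:dimension} have many players. If we do not limit the size of the tree, then two players are enough to produce any dimension, and approximately any shape. Distances below are in the supremum norm.

\begin{theorem}\label{thm:shape}
Let $\chi\in(0,1]$ and $\epsilon>0$. Let $A$ be a finite set with $|A|\ge2$, and let $K\subseteq\Delta(A)$ be nonempty and compact. There exist a two-player extensive form, an identification of $A$ with a subset of its terminal histories, and a nonempty open set of payoffs $u$ on which
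\[
K\ \subseteq\ O_\chi(u)\ \subseteq\ \{p\in\Delta(A):\dist(p,K)<\epsilon\}.
\]
The form has perfect information, no nature moves, and at most five moves on each play.
\end{theorem}

The first inclusion is exact: every point of $K$ remains an equilibrium outcome as the payoffs vary. For generic payoffs, the same form has a unique sequential equilibrium, by backward induction.

In the construction, player $1$ picks an element of $A$, and player $2$ is asked to name it. Player $1$ first places a bet on his answer. Her initial conjecture about that answer is her own mixed action $p$, so a suitable menu of bets makes the differences between her values approximate any smooth function of $p$. She may also ask him a second time. She never does so, and hence her conjecture about the second answer is free, as in the smuggling game. That freedom offsets small differences between her values, but not large ones. We choose the bets so that the differences are small on $K$ and large away from $K$.

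\section{Restrictions on protocols and trembles}\label{sec:restrictions}

\subsection{Fixed protocols}

In the smuggling game, whether the guard moves depends on what the trader does. Many applications have no such feature. An extensive form has a \textbf{fixed protocol} if nature moves only at the root (or not at all), and each player faces the same sequence of menus on every play. The order of moves and the information sets are unrestricted. This class includes the simultaneous Bayesian games of \citet{CL}, as well as finitely repeated games with perfect monitoring.

\begin{theorem}\label{thm:protocol}
If $\chi\in\{0,1\}$, then $D_\chi(\Gamma)=0$ for every extensive form $\Gamma$ with a fixed protocol. There is a two-player form $\Gamma$ with a fixed protocol such that $D_\chi(\Gamma)\geq1$ for every $\chi\in(0,1)$.
\end{theorem}

The two endpoints are determinate for different reasons. A Bayesian takes account of how others would respond to a deviation, but her actual strategy is an optimal plan. A fully cursed player may plan a deviation that she will not carry out, but under a fixed protocol she forecasts the response from on-path frequencies alone. A partially cursed player can plan such a deviation \textit{and} give some weight to the true off-path response. That response can then keep her indifferent.

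\subsection{Fixed trembles}

Cohen and Li prove existence by imposing a common floor on all action probabilities and letting it vanish. One could refine SCE by accepting only the limits of that procedure. We allow the floors to differ across actions.

A vector of \textbf{tremble weights} $w$ assigns a number $w(I,a)>0$ to each action at each information set of each player. Take $\epsilon>0$ small enough that the floors $\epsilon w(I,a)$ sum to less than $1$ at each $I$. Given a profile $\sigma$ that respects the floors, let $V^\epsilon(I,a)$ be the highest perceived payoff, under $(\sigma,v(\sigma))$, of a plan that plays $a$ at $I$ and respects the floors afterwards. We call $\sigma$ an \textbf{$\epsilon w$-equilibrium} if every action played with more than its floor probability maximizes $V^\epsilon(I,\cdot)$. A \textbf{$w$-limit} is a limit of $\epsilon w$-equilibria along a sequence $\epsilon\to0$.

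\begin{theorem}\label{thm:trembles}
\leavevmode
\begin{enumerate}
\item Fix any extensive form, any $\chi\in[0,1]$, and any tremble weights $w$. For all payoffs, a $w$-limit exists and every $w$-limit is a $\chi$-SCE. For generic payoffs, there are finitely many $w$-limits.
\item Let $\chi=1$, and change each payoff of the smuggling game by less than $\frac12$. For every $p\in(0,1)$, there are weights $w$ such that the $w$-limit is unique and plays $L$ with probability $p$.
\end{enumerate}
\end{theorem}

So a nonempty, generically finite refinement of SCE exists. But by the second clause, no generically finite refinement can retain a $w$-limit for every $w$. The modeler has to take a position on the relative frequency of rare mistakes, and in the smuggling game that position can put the probability of $L$ anywhere between $0$ and $1$.

\section{Discussion}\label{sec:discussion}

Cohen and Li propose two variants of SCE, and our construction applies to both. \textbf{Weak perfect cursed equilibrium} drops the trembles, leaving conjectures about unreached coarse sets unrestricted. Its outcome set can have dimension $z-5$ on an open set of payoffs. Thus, in the worst case, the trembles remove about half of the indeterminacy. \textbf{Causal SCE} lets a player form a separate conjecture for each action at her current information set. This restores backward induction in the smuggling game, but it does not restore generic finiteness: with $2d+2+\lceil2\sqrt d\,\rceil$ terminal histories, its outcome set can have dimension $d-1$ on an open set of payoffs. Appendix \ref{app:variants} verifies both claims.

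Cohen and Li observe that a modeler who is free to relabel actions can change the SCE prediction, and they suggest a convention for choosing labels. The multiplicity studied here arises with the labels held fixed. In the smuggling game, the guard's labels simply record which road he patrols.

Our results have limits. Theorems \ref{thm:dimension} and \ref{thm:shape} concern worst-case trees and open sets of payoffs. They do not say that most payoffs yield a continuum, and the stakes in their constructions grow like $1/\chi$ as $\chi$ vanishes. Also, the formula in Theorem \ref{thm:dimension} allows the number of players to grow with $z$. Theorem \ref{thm:shape} shows that indeterminacy is unbounded with two players, but we have not determined its maximum for two players and a given $z$.

\begin{thebibliography}{99}

\bibitem[Blume and Zame(1994)]{BZ}
Blume, L. E. and W. R. Zame (1994): ``The Algebraic Geometry of Perfect and Sequential Equilibrium,'' \textit{Econometrica}, 62, 783--794.

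\bibitem[Cohen and Li(2022)]{CL}
Cohen, S. and S. Li (2022): ``Sequential Cursed Equilibrium,'' arXiv:2212.06025, revised version.

\bibitem[Datta(2003)]{Datta}
Datta, R. S. (2003): ``Universality of Nash Equilibria,'' \textit{Mathematics of Operations Research}, 28, 424--432.

\bibitem[Esponda and Pouzo(2016)]{EP}
Esponda, I. and D. Pouzo (2016): ``Berk--Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models,'' \textit{Econometrica}, 84, 1093--1130.

\bibitem[Eyster and Rabin(2005)]{ER}
Eyster, E. and M. Rabin (2005): ``Cursed Equilibrium,'' \textit{Econometrica}, 73, 1623--1672.

\bibitem[Fong et~al.(2023)]{FLP}
Fong, M.-J., P.-H. Lin, and T. R. Palfrey (2023): ``A Note on Cursed Sequential Equilibrium and Sequential Cursed Equilibrium,'' working paper, California Institute of Technology.

\bibitem[Fudenberg and Levine(1993)]{FL}
Fudenberg, D. and D. K. Levine (1993): ``Self-Confirming Equilibrium,'' \textit{Econometrica}, 61, 523--545.

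\bibitem[Govindan and McLennan(2001)]{GM}
Govindan, S. and A. McLennan (2001): ``On the Generic Finiteness of Equilibrium Outcome Distributions in Game Forms,'' \textit{Econometrica}, 69, 455--471.

\bibitem[Govindan and Wilson(2001)]{GW}
Govindan, S. and R. Wilson (2001): ``Direct Proofs of Generic Finiteness of Nash Equilibrium Outcomes,'' \textit{Econometrica}, 69, 765--769.

\bibitem[Kohlberg and Reny(1997)]{KR}
Kohlberg, E. and P. J. Reny (1997): ``Independence on Relative Probability Spaces and Consistent Assessments in Game Trees,'' \textit{Journal of Economic Theory}, 75, 280--313.

\bibitem[Kreps and Wilson(1982)]{KW}
Kreps, D. M. and R. Wilson (1982): ``Sequential Equilibria,'' \textit{Econometrica}, 50, 863--894.

\bibitem[Kukushkin et~al.(2008)]{KLM}
Kukushkin, N. S., C. M. Litan, and F. Marhuenda (2008): ``On the Generic Finiteness of Equilibrium Outcome Distributions in Bimatrix Game Forms,'' \textit{Journal of Economic Theory}, 139, 392--395.

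\bibitem[Levy(2016)]{Levy}
Levy, Y. J. (2016): ``Projections and Functions of Nash Equilibria,'' \textit{International Journal of Game Theory}, 45, 435--459.

\bibitem[McLennan(1989)]{McL}
McLennan, A. (1989): ``The Space of Conditional Systems Is a Ball,'' \textit{International Journal of Game Theory}, 18, 125--139.

\bibitem[van~den Dries(1998)]{vdD}
van den Dries, L. (1998): \textit{Tame Topology and O-minimal Structures}, Cambridge University Press.

\bibitem[Vigeral and Viossat(2016)]{VV}
Vigeral, G. and Y. Viossat (2016): ``Semi-algebraic Sets and Equilibria of Binary Games,'' \textit{Operations Research Letters}, 44, 19--24.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

We use these facts about semi-algebraic sets \citep[Chapter 4, Section 1]{vdD}.
\begin{itemize}
\item[(F1)] Semi-algebraic maps do not raise dimension. The dimension of a finite union is the largest dimension of its members.
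\item[(F2)] Let $X\subseteq\mathbb{R}^i\times\mathbb{R}^j$ be semi-algebraic. The set $Y_e\subseteq\mathbb{R}^i$ of points whose fiber in $X$ has dimension $e$ is semi-algebraic, and the part of $X$ above $Y_e$ has dimension $\dim Y_e+e$.
\item[(F3)] If $X$ is nonempty and semi-algebraic, then $\dim(\operatorname{cl}(X)\setminus X)<\dim X$.
\end{itemize}
By (F2), if $X\subseteq U\times\mathbb{R}^j$ has dimension at most $\dim U+e$, then its fiber above generic $u$ has dimension at most $e$.

The next lemma adapts a step in the usual proofs of generic finiteness. It says that indifference conditions are independent restrictions on payoffs, even when a player's forecasts at different information sets are unrelated. We write $P(I)$ for the player who moves at $I$.

\begin{lemma}\label{lem:ties}
Let $\mathcal J$ be a collection of information sets of players in $N$. For each $I\in\mathcal J$, fix a nonempty set $S(I)$ of actions at $I$. For each $a\in S(I)$, fix a nonempty finite set $\Pi(I,a)$ of distributions over the plays on which $a$ is taken at $I$. Consider the payoffs $u$ such that, for every $I\in\mathcal J$, the number $\max_{\pi\in\Pi(I,a)}\pi\cdot u_{P(I)}$ is the same for all $a\in S(I)$. They form a set of dimension at most
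\[
\dim U-\sum_{I\in\mathcal J}\bigl(|S(I)|-1\bigr).
\]
\end{lemma}

\begin{proof}
Fix $a_I\in S(I)$ for each $I$. Given such a $u$, select maximizers $\pi_{I,a}\in\Pi(I,a)$. Then $u$ lies in the kernel of each linear functional
\[
L_{I,a}(u)\equiv(\pi_{I,a}-\pi_{I,a_I})\cdot u_{P(I)},\qquad I\in\mathcal J,\ a\in S(I)\setminus\{a_I\}.
\]
There are finitely many selections, so it is enough to show that for each selection these functionals are linearly independent.

For $J\in\mathcal J$ and $b\in S(J)\setminus\{a_J\}$, let $e_{J,b}\in U$ pay $1$ to player $P(J)$ on the plays where $b$ is taken at $J$, with all other payoffs $0$. Then $L_{I,a}(e_{I,b})$ equals $1$ if $a=b$ and $0$ otherwise. If $P(J)\ne P(I)$, then $L_{I,a}(e_{J,b})=0$. If $J\neq I$ belongs to $P(I)$ and does not follow $I$, then by perfect recall $e_{J,b}$ is constant on the plays through $I$, so again $L_{I,a}(e_{J,b})=0$. Order each player's information sets consistently with precedence. The matrix $(L_{I,a}(e_{J,b}))$ is then triangular with unit diagonal.
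\end{proof}

\subsection{Proof of Theorem \ref{thm:dimension}: the upper bound}

For integers $d\ge0$ and $z\ge2$, we have
\begin{equation}\label{eq:invert}
z\ge 2d+2+2\sqrt d
\iff (2\sqrt d+1)^2\le 2z-3
\iff d\le\frac{z-1-\sqrt{2z-3}}{2}.
\end{equation}
We show that for generic $u$, the first inequality holds with $d=\dim O_\chi(u)$.

A \textbf{support} $S$ specifies a nonempty set $S(I)$ of actions at every information set of every player. Let $\Sigma_S$ be the set of profiles that give positive probability to exactly those actions. It has dimension $\sum_I(|S(I)|-1)$. There are finitely many supports, so by (F1) we may fix one and consider only equilibria in $\Sigma_S$.

Delete from the tree every edge at which a player takes an action outside $S$. We call the remaining connected components \textbf{blocks}. Each block has an earliest history, its \textbf{top}, and contains at least one terminal history. One block precedes another if its top does. A block is \textbf{live} if it does not contain the root and its top is non-terminal. Any other block, apart from the root block, is a single terminal history. Define:
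\begin{itemize}
\item $s$, the number of live blocks;
\item $c$, the largest number of live blocks in a chain under precedence;
\item $m$, the number of \textbf{final} live blocks, meaning those that precede no other live block.
\end{itemize}

\begin{lemma}\label{lem:fiber}
For each $\sigma\in\Sigma_S$, the set of $v$ such that $(\sigma,v)$ is consistent has dimension at most $s-c$.
\end{lemma}

\begin{proof}
Let $(\sigma^k,v(\sigma^k))\to(\sigma,v)$. For the root block and for each live block $B$, let $t^k_B$ be the probability of reaching its top under $\sigma^k$. Pass to a subsequence along which every ratio $t^k_B/t^k_{B'}$ converges in $[0,\infty]$. Put two blocks in the same \textbf{tier} if the limit is positive and finite. The tiers are ordered by likelihood. Let $\theta_B>0$ be the limiting share of $t^k_B$ in the total for its tier.

If $B$ precedes $B'$, then the path between their tops contains a deleted edge, so $t^k_{B'}/t^k_B\to0$. Hence the root block is alone in its tier, and the live blocks occupy at least $c$ tiers. The shares in each tier sum to $1$. Thus, for a given ordered list of tiers, $\theta$ lies in a set of dimension at most $s-c$. There are finitely many such lists. By (F1), it remains to show that $v$ is a rational function of $\theta$, once $\sigma$ and the list are fixed.

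Each non-terminal history $h$ lies in the root block or a live block, denoted $B(h)$. Let $r(h)>0$ be the probability under $\sigma$ of moving from the top of $B(h)$ to $h$. Then $\mu[\sigma^k](h)/t^k_{B(h)}\to r(h)$. Take any nonempty set $Q$ of non-terminal histories, and let $Q^*$ be its members in the most likely tier that it meets. For $h\in Q$,
\begin{equation}\label{eq:weights}
\frac{\mu[\sigma^k](h)}{\sum_{h'\in Q}\mu[\sigma^k](h')}
\ \longrightarrow\
\frac{\mathbf 1\{h\in Q^*\}\,\theta_{B(h)}\,r(h)}{\sum_{h'\in Q^*}\theta_{B(h')}\,r(h')}.
\end{equation}
Taking $Q=I$ gives $\beta^I$.

For $\overline\sigma^I(a,F)$, let $Q$ consist of the histories in $F$ that have a predecessor in $I$, and the histories in $I$ that have a predecessor in $F$. The event $I\cap F$ is the disjoint union of the events $h\in Q$. So the conjecture under $\sigma^k$ is an average, with the weights on the left of \eqref{eq:weights}, of the probabilities that $a$ is played at $F$ given $h$. For $h\in F$, that probability converges to the probability that $\sigma$ assigns to $a$ at $h$. For $h\in I$, it is a constant, $0$ or $1$. The limit is therefore a rational function of $\theta$.
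\end{proof}

\begin{lemma}\label{lem:count}
We have $s\le mc$, and at least $s+m$ terminal histories lie outside the root block.
\end{lemma}

\begin{proof}
Every live block equals or precedes a final one. The live blocks that equal or precede a given block form a chain. Hence $s\le mc$.

Each of the $s-m$ live blocks that are not final contains a terminal history. The top of a final live block has at least two actions, so at least two terminal histories follow it. None of them lies in another live block, and none follows the top of another final live block. This gives at least $(s-m)+2m$ terminal histories.
\end{proof}

Let $X$ be the semi-algebraic set of triples $(u,\sigma,v)$ with $\sigma\in\Sigma_S$ that satisfy Definition \ref{def:SCE}. By Lemma \ref{lem:fiber} and (F2), the consistent pairs with $\sigma\in\Sigma_S$ form a set of dimension at most $\dim\Sigma_S+s-c$. Fix such a pair. Let $\Pi(I,a)$ consist of the distributions over plays that the player perceives from the pure plans that take $a$ at $I$. In equilibrium, all actions in $S(I)$ have the same value. By Lemma \ref{lem:ties}, the payoffs $u$ with $(u,\sigma,v)\in X$ form a set of dimension at most $\dim U-\dim\Sigma_S$. By (F2),
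\[
\dim X\le\dim U+s-c.
\]

Now take generic $u$, and suppose that the outcomes of the equilibria in $\Sigma_S$ form a set of dimension $d\geq1$. By (F2), (F1), and Lemma \ref{lem:count},
\[
d\le s-c\le(m-1)c.
\]
These outcomes are distributions on the terminal histories of the root block, so that block contains at least $d+1$ terminal histories. Using Lemma \ref{lem:count} again,
\[
z\ \ge\ (d+1)+s+m\ \ge\ 2d+2+(m-1)+c\ \ge\ 2d+2+2\sqrt{(m-1)c}\ \ge\ 2d+2+2\sqrt d .
\]
By \eqref{eq:invert}, this is the upper bound.

\subsection{Proof of Theorem \ref{thm:dimension}: the construction}\label{app:construction}

For $z\le5$ the formula equals $0$, and there is nothing more to prove. Fix $d\ge1$. We construct a form with $2d+2+\lceil2\sqrt d\,\rceil$ terminal histories and indeterminacy at least $d$. By \eqref{eq:invert} this suffices, because we can add terminal histories one at a time. To do so, prefix a new player who either ends the game and gets $-1$, or lets it proceed and gets $0$. For all nearby payoffs she lets it proceed, and later players' incentives are unchanged.

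Let $e=\lceil2\sqrt d\,\rceil$, $T=\lfloor e/2\rfloor$, and $c=\lceil e/2\rceil$. Then $Tc=\lfloor e^2/4\rfloor\ge d$. Also $(T-1)c<d$, since otherwise $e-1\ge2\sqrt{(T-1)c}\ge2\sqrt d$. Define
\[
\ell_0=\dots=\ell_{T-1}=c,\qquad \ell_T=d-(T-1)c\in\{1,\dots,c\},
\]
so that $\ell_1+\dots+\ell_T=d$.

\subsubsection*{Step I: The extensive form}

There are $c$ \textbf{judges}, $T$ \textbf{clerks}, and $d$ \textbf{choosers}. The choosers are indexed by the pairs $(j,i)$ with $1\le j\le T$ and $1\le i\le\ell_j$. Wherever a judge or a clerk moves, one of his two actions is designated as correct. Figure \ref{fig:ladders} shows the case $d=4$.

For $0\le j\le T$, \textbf{ladder $j$} is a subtree in which judges $1,\dots,\ell_j$ move in order, each choosing $l$ or $r$. The correct action is $r$ on ladder $0$, and $l$ on the other ladders. A correct action ends the game. An incorrect action passes the move to the next judge on the ladder, or ends the game if there is none.

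Play begins in stage $T$ and moves down to stage $1$. In stage $j$, choosers $(j,1),\dots,(j,\ell_j)$ move in order, each choosing to exit or to continue. Exit ends the game, except at the last chooser $(1,\ell_1)$. If all choosers in stage $j\ge2$ continue, then clerk $j$ moves. His correct action starts stage $j-1$, and his incorrect action starts ladder $j$. Clerk $1$ moves after either action of the last chooser, and picks $l$ or $r$:
\begin{itemize}
\item If she exited, then $l$ is correct and ends the game, while $r$ starts ladder $1$.
\item If she continued, then $r$ is correct and ends the game, while $l$ starts ladder $0$.
\end{itemize}
Information is perfect. No player moves twice on any play, and each player's histories form one coarse set. The number of terminal histories is
\[
(d-1)+2+\sum_{j=0}^T(\ell_j+1)=2d+2+T+c=2d+2+e.
\]

\begin{figure}[h]
\centering
\begin{tikzpicture}[font=\footnotesize,pl/.style={draw,rounded corners,fill=white,inner sep=2pt}]
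\draw[very thick] (0,0)--(9,0);
\draw[very thick] (6.5,0)--(6.5,-1);
\foreach \x in {0,1.5,5}{
  \draw[very thick] (\x,0)--(\x,.9) node[pos=.65,right]{exit};
  \fill (\x,.9) circle (2pt);}
\foreach \x/\y in {3/0,6.5/-1,9/0}{
  \draw[dotted,thick] (\x,\y)--(\x,\y-2.9);
  \fill (\x,\y-2.9) circle (2pt);}
\foreach \x/\y/\who/\act in {3/-1/J_1/l,3/-2/J_2/l,6.5/-1/C_1/l,6.5/-2/J_1/l,6.5/-3/J_2/l,9/0/C_1/r,9/-1/J_1/r,9/-2/J_2/r}{
  \draw[very thick] (\x,\y)--(\x+1.1,\y) node[pos=.65,above]{$\act$};
  \fill (\x+1.1,\y) circle (2pt);
  \node[pl] at (\x,\y) {$\who$};}
\node[pl] at (0,0) {$(2,1)$};
\node[pl] at (1.5,0) {$(2,2)$};
\node[pl] at (3,0) {$C_2$};
\node[pl] at (5,0) {$(1,1)$};
\node[pl] at (6.5,0) {$(1,2)$};
\node at (3,-3.3) {ladder $2$};
\node at (6.5,-4.3) {ladder $1$};
\node at (9,-3.3) {ladder $0$};
\end{tikzpicture}
\caption{The form for $d=4$, with $14$ terminal histories. Play starts at the left. Clerks are marked $C$ and judges $J$. Dotted edges are incorrect actions.}\label{fig:ladders}
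\end{figure}

\subsubsection*{Step II: Payoffs}

Let $\delta=1/(3T+3)$ and $t_j=3j\delta$. Choose $M$ such that $\chi M4^{-d}\delta^{c+1}\ge1$. We define reference payoffs as follows. A judge or a clerk gets $-1$ if he took an incorrect action, and $0$ otherwise. Chooser $(j,i)$ gets $M(1-t_j)$ if judge $i$ played $l$ on ladder $0$, gets $-Mt_j$ if judge $i$ played $r$ on ladder $0$, and gets $0$ otherwise.

Let $u$ be any payoff vector at distance less than $\frac12$ from the reference payoffs. Judges and clerks strictly prefer their correct actions, whatever they conjecture. For $x\in[\frac14,\frac34]^d$, let $\sigma^x$ be the profile in which they act correctly and chooser $(j,i)$ exits with probability $x_{ji}$. Distinct $x$ yield distinct outcomes, so these outcomes form a set of dimension $d$. We fix $x$ and show that $\sigma^x$ is a $\chi$-SCE.

\subsubsection*{Step III: Conjectures}

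Take any $q$ in the box $\prod_{(j,i)}[t_j-\delta,t_j+\delta]$, and put $q_{0i}\equiv0$. Then $q_{j-1,i}<q_{ji}<1$. Define $y_{0i}\equiv1$ for $i\le c$, and for each chooser $(j,i)$ define
\[
y_{ji}\equiv\frac{q_{ji}}{1-q_{ji}}-\frac{q_{j-1,i}}{1-q_{j-1,i}}>0.
\]
Set $y_{Ti}\equiv0$ for $\ell_T<i\le c$.

For small $\eta>0$, we perturb $\sigma^x$ as follows. The choosers' behavior is unchanged. Every history of a clerk has positive probability under $\sigma^x$. So, working from stage $T$ downwards, we can give the clerks error probabilities of order $\eta$ such that each ladder $j$ is entered with probability exactly $\eta y_{j1}$. On ladder $j$, judge $i<\ell_j$ errs with probability $\eta y_{j,i+1}/y_{ji}$, and judge $\ell_j$ errs with probability $\eta$. This profile is fully mixed and converges to $\sigma^x$ as $\eta\to0$. It reaches judge $i$ on ladder $j$ with probability $\eta^iy_{ji}$.

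The ladders that follow a chooser in stage $j$ are $0,1,\dots,j$. In the limit, she therefore conjectures that judge $i$ plays $l$ with probability
\begin{equation}\label{eq:judge}
\frac{y_{1i}+\dots+y_{ji}}{1+y_{1i}+\dots+y_{ji}}.
\end{equation}
This is continuous in $q$, and it equals $q_{ji}$ for $i\le\ell_j$. Her other conjectures do not depend on $q$. She correctly forecasts the later choosers and clerks $2,\dots,j$, each of whom has just one history. She conjectures that clerk $1$ plays $l$ with probability $x_{1\ell_1}$. Passing to a subsequence so that the conjectures of the judges and clerks also converge, we obtain a consistent pair.

\subsubsection*{Step IV: Indifference}

Let $G_{ji}(q)$ be chooser $(j,i)$'s value of continuing minus her value of exiting, under payoffs $u$ and the conjectures of Step III. It is continuous in $q$.

Ladder $0$ is never reached if she exits, nor if the others follow $\sigma^x$. So under the reference payoffs, the difference in values is
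\[
\chi M\,\kappa_{ji}(q)\,(q_{ji}-t_j),
\]
where $\kappa_{ji}(q)$ is her conjectured probability, if she continues, of reaching judge $i$ on ladder $0$. That event requires at most $d-1$ later choosers to continue, clerks $2,\dots,j$ to act correctly, and clerk $1$ and judges $1,\dots,i-1$ to play $l$. Thus $\kappa_{ji}(q)\ge4^{-d}\delta^{c}$. By the choice of $M$, the reference difference is at least $1$ when $q_{ji}=t_j+\delta$, and at most $-1$ when $q_{ji}=t_j-\delta$.

Replacing the reference payoffs by $u$ changes the difference by less than $1$. Hence each $G_{ji}$ is positive on the face $q_{ji}=t_j+\delta$ and negative on the opposite face. By the Poincar\'e--Miranda theorem, a continuous map on a box with this sign pattern has a zero. At that $q$ every chooser is indifferent, so $\sigma^x$ is a $\chi$-SCE. \qed

\subsection{Proof of Theorem \ref{thm:shape}}

\subsubsection*{Step I: The game}

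Let $R=4|A|$ and fix $p^*\in K$. Take a smooth function $\phi:\mathbb{R}^A\to[0,1]$ that equals $0$ on $K$ and equals $1$ wherever $\dist(p,K)\ge\epsilon$. For $a\in A$, define
\[
\psi_a(p)\equiv\frac{R+4}{\epsilon}\,\phi(p)\,(p^*_a-p_a).
\]
Let $H(p)$ be a multiple of $\sum_ap_a^2$ large enough that every $H+\psi_a$ is convex on $\Delta(A)$. Taking tangent planes at a fine finite grid, we obtain a finite set $B$ with $|B|\ge2$ and affine functions $f_{ab}$ such that
\begin{equation}\label{eq:tangent}
\Bigl|\max_{b\in B}f_{ab}(p)-H(p)-\psi_a(p)\Bigr|\le\tfrac14\qquad\text{for all }a\in A,\ p\in\Delta(A).
\end{equation}
Write $f_{ab}(a')$ for the value of $f_{ab}$ at the vertex $a'$, and define
\[
y(a,b,a')\equiv f_{ab}(a)+\frac{f_{ab}(a')-f_{ab}(a)}{\chi}.
\]
Then for all $p\in\Delta(A)$,
\begin{equation}\label{eq:affine}
\chi\sum_{a'}p_{a'}\,y(a,b,a')+(1-\chi)\,y(a,b,a)=f_{ab}(p).
\end{equation}

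The game has perfect information, and the moves are as follows:
\begin{enumerate}
\item Player $1$ picks $a\in A$.
\item Player $1$ picks a bet $b\in B$.
\item Player $2$ gives a first answer $a'\in A$.
\item Player $1$ stops, which ends the game, or asks again.
\item If she asks again, player $2$ gives a second answer $a''\in A$.
\end{enumerate}
Player $2$'s coarse sets are the set $F$ of all histories at which he gives a first answer and, for each $a'$, the set $F_{a'}$ of all histories at which he gives a second answer after $a'$.

Under the reference payoffs, player $2$ gets $-1$ for each answer that differs from $a$. Player $1$ gets $y(a,b,a')$ if she stops, and $y(a,b,a')-1+\frac{R}{\chi}\mathbf 1\{a''\ne a\}$ if she asks again. Among the payoffs at distance less than $\frac12$ from these, take a nonempty open set on which, for each $a$, a fixed bet $b_a$ uniquely maximizes $u_1(a,b,a,\text{stop})$. Fix $u$ in this set.

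\subsubsection*{Step II: Play after the first move}

Whatever he conjectures, player $2$ strictly prefers to answer $a$ at every history. Given this, at any history after $a$, player $1$ conjectures that he will answer $a$, because her conjectures average only over histories that follow $a$. She therefore strictly prefers to stop at the fourth move, and to bet $b_a$ at the second.

So the only candidates for equilibrium are the profiles $\sigma^p$ that play some $p\in\Delta(A)$ at the root and continue in this way. Under any consistent conjectures, $\sigma^p$ is optimal everywhere except possibly at the root. We identify $a$ with the terminal history $(a,b_a,a,\text{stop})$, so that the outcome of $\sigma^p$ is $p$.

\subsubsection*{Step III: Values at the root}

Under $\sigma^p$, player $1$'s conjecture at the root about $F$ is $p$. Let $q^{a'}\in\Delta(A)$ be her conjecture about $F_{a'}$, and let $q\equiv\sum_{a'}p_{a'}q^{a'}$. Consider the plan that plays $a$, bets $b$, and asks again when the first answer is in $E\subseteq A$. By \eqref{eq:affine}, its perceived reference payoff is
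\[
f_{ab}(p)+R\sum_{a'\in E}p_{a'}\bigl(1-q^{a'}_a\bigr)-\bigl[\chi\,p(E)+(1-\chi)\mathbf 1\{a\in E\}\bigr].
\]
The bracket lies in $[0,1]$. The middle term is largest at $E=A$, where it equals $R(1-q_a)$. By \eqref{eq:tangent} and the choice of $u$, the value $V_a$ of action $a$ at the root satisfies
\begin{equation}\label{eq:value}
\bigl|V_a-H(p)-\psi_a(p)-R(1-q_a)\bigr|<2.
\end{equation}

For every $p$ and $q$ in $\Delta(A)$, there is a consistent pair for $\sigma^p$ with $q^{a'}=q$ for all $a'$. To see this, take fully mixed $q^k\to q$, and any fully mixed approximations to $\sigma^p$ at the first, second, third, and fifth moves. Let $\mu^k(h)>0$ be the resulting probability of $h=(a,b,a')$. Let player $1$ ask again at $h$ with probability $\eta_kq^k_a/\mu^k(h)$, where $\eta_k>0$ is so small that all these probabilities are below $1/k$. Conditional on $F_{a'}$, the first move then has distribution $q^k$. Hence the conjecture at the root about $F_{a'}$ converges to $q$. The remaining conjectures converge along a subsequence.

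\subsubsection*{Step IV: The two inclusions}

Suppose that $\dist(p,K)\ge\epsilon$. Let $a$ maximize $p_a-p^*_a$, and let $\hat a$ minimize it. The maximum is positive and the minimum is negative, and one of them has absolute value at least $\epsilon$. So $p_a>0$ and $\psi_{\hat a}(p)-\psi_a(p)\ge R+4$. By \eqref{eq:value}, we have $V_{\hat a}>V_a$ under any consistent conjectures. Thus $\sigma^p$ is not a $\chi$-SCE.

Suppose that $p\in K$, so that $\psi_a(p)=0$ for all $a$. Let $V_a(q)$ be the value of $a$ when $q^{a'}=q$ for all $a'$. It is continuous in $q$. By Kakutani's theorem, some $q\in\Delta(A)$ is supported on $\argmax_aV_a(q)$. Take $\hat a$ with $q_{\hat a}\ge1/|A|$. If $q_a=0$ for some $a$, then \eqref{eq:value} yields
\[
V_a(q)>H(p)+R-2=H(p)+R\Bigl(1-\frac1{|A|}\Bigr)+2>V_{\hat a}(q),
\]
which is impossible since $\hat a$ is a maximizer. So $q$ has full support, and all actions at the root have the same value. Thus $\sigma^p$ is a $\chi$-SCE. \qed

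\subsection{Proof of Theorem \ref{thm:protocol}}

The case $\chi=0$ follows from the theorem of \citet{KW}.

Let $\chi=1$. Take a consistent pair with outcome $\pi$, and an information set $I$ of player $n$ with $\pi(I)>0$. We claim that the distribution over plays that she perceives from any pure plan at $I$ depends only on $\pi$.

Consider a play through $I$, on which each $m\ne n$ takes the sequence of actions $\alpha_m$. (If nature moves, we count it among these $m$.) Since the protocol is fixed, the coarse set of $m$'s $t$th move on this play is reached exactly when $m$'s first $t-1$ actions agree with $\alpha_m$. If that event has positive probability given $I$, then the conjecture about the $t$th move is the conditional probability \eqref{eq:conj} computed from $\pi$. So the product of the conjectured probabilities of $m$'s actions telescopes to $\pi(\alpha_m\mid I)$. This also holds if some initial segment of $\alpha_m$ has probability zero given $I$, because the shortest such segment contributes a zero factor. Therefore, on the plays through $I$ that agree with the plan, the perceived distribution is proportional to $\prod_{m\ne n}\pi(\alpha_m\mid I)$. This proves the claim.

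Now fix the set of plays to which $\pi$ gives positive probability. It determines the collection $\mathcal J$ of players' information sets that are reached, and the set $S(I)$ of actions used at each $I\in\mathcal J$. Let $k=\sum_{I\in\mathcal J}(|S(I)|-1)$. The outcomes with this support form a set of dimension at most $k$. For each such $\pi$, the claim and Lemma \ref{lem:ties} imply that $\{u:\pi\in O_1(u)\}$ has dimension at most $\dim U-k$. By (F2) and (F1), the graph of $O_1$ has dimension at most $\dim U$. Hence $O_1(u)$ is finite for generic $u$.

Finally, let $0<\chi<1$. Player $1$ chooses \textit{In} or \textit{Out}, and then chooses $s$, $x$, or $y$. Player $2$ then chooses $l$ or $r$. All information sets are singletons, except for $I=\{(\textit{In},x),(\textit{In},y)\}$. This form has a fixed protocol. The reference payoffs, with player $1$'s listed first, are:
\begin{center}
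\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & $l$ & $r$\\
\hline
$(\textit{Out},s)$ & $\frac12,\ 0$ & $\frac12,\ 1$\\
$(\textit{Out},x)$ and $(\textit{Out},y)$ & $-1,\ 0$ & $-1,\ 1$\\
$(\textit{In},s)$ & $\frac12-\frac\chi4,\ 1$ & $\frac12-\frac\chi4,\ 0$\\
$(\textit{In},x)$ & $0,\ 1$ & $1,\ 0$\\
$(\textit{In},y)$ & $-1,\ 0$ & $-1,\ 1$
\end{tabular}
\end{center}
Let player $1$ choose \textit{In} with probability $p$, and then always choose $s$. Let player $2$ choose $r$ after \textit{Out}, choose $l$ after $(\textit{In},s)$, and choose $r$ with probability $t$ at $I$.

For payoffs near the reference payoffs, player $2$'s choices outside $I$ are strictly optimal. At $I$, his cursed belief and his Bayesian belief both equal the limiting relative probabilities of the trembles to $x$ and $y$. We choose those trembles to make him indifferent, so any $t$ is optimal.

All of player $2$'s histories form one coarse set. Player $1$ conjectures that he plays $r$ with probability $1-p$ at the root, and with probability $0$ after \textit{In}. Take the reference payoffs and $p=t=\frac12$. After \textit{Out}, action $s$ is strictly best. After \textit{In}, it is also strictly best, because $x$ has value $(1-\chi)t<\frac12-\frac\chi4$. At the root, the plan $(\textit{In},x)$ has perceived payoff
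\[
\chi(1-p)+(1-\chi)t=\tfrac12.
\]
It ties with $(\textit{Out},s)$, and the other four action sequences are strictly worse. The difference between the two tied plans is a polynomial in $(u,p,t)$, whose derivative in $t$ at this point is $1-\chi\ne0$. By the implicit function theorem, for every nearby $(u,p)$ there is $t$ near $\frac12$ that preserves the tie. The strict inequalities also persist. So for every $u$ in an open set, an interval of values of $p$ occurs in equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:trembles}}

We start with the first clause. Each $V^\epsilon(I,a)$ is continuous in $\sigma$ on the compact convex set of profiles that respect the floors. Map $\sigma$ to the set of such profiles that exceed the floors only at maximizers of $V^\epsilon$. This correspondence has nonempty convex values and a closed graph, so an $\epsilon w$-equilibrium exists by Kakutani's theorem. By compactness, a $w$-limit exists. Along any sequence that defines a $w$-limit, we may assume that $v(\sigma)$ converges. Then $V^\epsilon$ converges to $V$, so the limit is a $\chi$-SCE. Up to this point, the argument is that of \citet{CL}.

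Let $X$ be the semi-algebraic set of triples $(u,\epsilon,\sigma)$ such that $\epsilon>0$ is small and $\sigma$ is an $\epsilon w$-equilibrium at $u$. Fix the nonempty sets $S(I)$ of actions that exceed their floors, and let $k=\sum_I(|S(I)|-1)$. The corresponding pairs $(\epsilon,\sigma)$ form a set of dimension $k+1$. Perceived payoffs are affine in the behavior at each information set. So, for each such pair, $V^\epsilon(I,a)$ is a maximum over the finitely many plans that use an extreme point of the constrained simplex at each later information set. By Lemma \ref{lem:ties}, the payoffs with $(u,\epsilon,\sigma)\in X$ form a set of dimension at most $\dim U-k$. Hence $\dim X\le\dim U+1$.

If $\sigma$ is a $w$-limit at $u$, then $(u,0,\sigma)\in\operatorname{cl}(X)\setminus X$. By (F3), such pairs $(u,\sigma)$ form a set of dimension at most $\dim U$. By (F2), there are finitely many $w$-limits for generic $u$.

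We turn to the second clause. Let $V_L(q)$ and $V_R(q)$ be the trader's values at the root when she conjectures that the guard plays $l$ with probability $q$. Both are continuous, $V_L$ is non-increasing, and $V_R$ is non-decreasing. For $q\le\frac12$, she perceives smuggling from $L$ as strictly better than selling there, so $V_L$ is strictly decreasing on $[0,\frac12]$. Likewise $V_R$ is strictly increasing on $[\frac12,1]$. The difference $V_L-V_R$ is positive at $0$ and negative at $1$, so it has a unique zero $q^*\in(0,1)$.

Given $p\in(0,1)$, put weight $w_L=q^*/p$ on smuggling from $L$, weight $w_R=(1-q^*)/(1-p)$ on smuggling from $R$, and weight $1$ on all other actions. For small $\epsilon$, every $\epsilon w$-equilibrium has the guard pick the wrong road, and the trader smuggle, with exactly the floor probabilities. Suppose that a $w$-limit plays $L$ with probability $\hat p$. The limiting conjecture at the root is then given by \eqref{eq:q} with $\hat p$ in place of $p$, and $\hat p$ is optimal against it. If $\hat p=0$, then $q=0$ and $L$ is strictly better, a contradiction. Similarly $\hat p\neq1$. So the trader is indifferent, and $q=q^*$. The right-hand side of \eqref{eq:q} is strictly increasing in the probability of $L$ and equals $q^*$ at $p$. Hence $\hat p=p$. \qed

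\section{Weak perfect cursed equilibrium and causal SCE}\label{app:variants}

Both claims in Section \ref{sec:discussion} use the construction of Appendix \ref{app:construction} with $\chi=1$ and $d\ge1$.

Weak perfect cursed equilibrium requires conjectures to be constant on coarse sets, but imposes \eqref{eq:conj} only when $I\cap F$ has positive probability. Take a single stage with $d$ choosers, followed by clerk $1$ and by ladders $0$ and $1$, each containing only judge $1$. This form has $z=d+5$ terminal histories. Give every chooser the reference payoffs of chooser $(1,1)$, with $T=c=1$. Under $\sigma^x$ the judge is never reached, so each chooser may hold her own conjecture about him. The inequalities of Step IV and the intermediate value theorem give each chooser a conjecture that makes her indifferent. Thus every $\sigma^x$ is a weak perfect cursed equilibrium, on an open set of payoffs, and these outcomes have dimension $d=z-5$.

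In causal SCE, a player evaluates action $a$ at $I$ using the conjecture \eqref{eq:conj} computed as if she played $a$ for sure at $I$. Take the form of Appendix \ref{app:construction}, and replace the last chooser by a fair coin. For each remaining chooser, exit ends the game, and every later coarse set is reached only if she continues. So her conjecture for continuing is the one in Step III. Judges and clerks still strictly prefer their correct actions. Step IV applies to the remaining $d-1$ choosers, with the unused coordinate $q_{1\ell_1}$ fixed at $t_1$. It yields a $(d-1)$-dimensional set of causal SCE outcomes on an open set of payoffs.

\end{document}
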